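# Finite Improvement Paths for Strictly Monotone Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Yuan's trust region algorithm for Nash equilibrium problems, a player's trial step is accepted when it reduces that player's utility function with the other players held fixed. We ask whether finitely many such steps, taken one player at a time, can lead to an exact equilibrium. For continuously differentiable problems we show that they can, from every starting point, if the problem is strictly monotone and has an equilibrium. The same holds for monotone problems with compact strategy sets and utility functions that are strictly convex in the player's own variables. For strongly monotone Lipschitz problems with $N\ge2$ players and condition number $\kappa$, the worst-case length of a shortest such path is $N\sqrt{\kappa\min(N,\kappa)}$ up to a logarithmic factor. For unconstrained strongly monotone problems, it follows that some choice of parameters and model matrices makes Yuan's algorithm terminate. These are existence results, and we do not give a rule for making that choice.

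**Keywords:** Nash equilibrium, trust region, improvement path, finite termination

**AMS(MOS) Subject Classification:** 65K05, 90C33, 91A26

## 1 Introduction

Consider $N$ players, of whom the $v$-th chooses $x_v$ from a nonempty closed convex set $X_v\subset\Re^{n_v}$ in order to solve

$$\min_{x_v\in X_v}u_v(x_v,x^{-v}).\tag{1.1}$$

Here $x^{-v}$ collects the variables of the other players. We write $X=X_1\times\dots\times X_N\subset\Re^n$, $g_v=\partial u_v/\partial x_v$ and $g=(g_1,\dots,g_N)$. All $u_v$ and $g_v$ are assumed continuous, and norms are Euclidean.

An *improvement* is a move from $x\in X$ to a point $(y_v,x^{-v})\in X$ such that

$$u_v(y_v,x^{-v})<u_v(x).\tag{1.2}$$

A Nash equilibrium is a point that admits no improvement. An *improvement path* is a sequence of successive improvements. Let $\ell(x,y)\in[0,\infty]$ be the least number of improvements that lead from $x$ to $y$. If it is finite, $y$ is *reachable* from $x$.

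The problem is *monotone* if

$$(g(x)-g(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad\forall\,x,y\in X,\tag{1.3}$$

holds with $\mu=0$. It is *strictly monotone* if the left side is positive for $x\ne y$, and *strongly monotone* if (1.3) holds with $\mu>0$; see Rosen [9]. If in addition $g$ has Lipschitz constant $L$, we call $L/\mu$ the condition number.

Inequality (1.2) is the acceptance test in the trust region algorithm of Yuan [12], who also suggests a Gauss-Seidel version in which the players move in turn. It is natural to ask how much this test restricts a method, whatever models and trust region bounds are used. The answer is not obvious, because the direct step to a player's equilibrium strategy may be rejected for every player, even arbitrarily close to the equilibrium. The Newton method of Bueno, Haeser and Kolossoski [2] uses a different test, which measures descent against a prediction of the opponent's move.

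Improvement paths have long been studied in game theory [8, 11]. A game in which an equilibrium is reachable from every point is said to have the weak finite improvement property. Friedman and Mezzetti [4] proved this property for finite supermodular games and for generic continuous two-player quasi-concave games. Dindoš and Mezzetti [3] studied better replies in quasi-concave aggregative games. Kukushkin [6] showed that finitely many improvements can approach the equilibrium set in potential games, games with strategic complements and certain aggregative games. The satisficing paths of [10] reach an equilibrium of any finite game, but their steps need not satisfy (1.2). For monotone problems the obvious dynamics give no answer: Ghosh [5] shows that continuous best-response dynamics can cycle even under strong monotonicity. We know of no earlier result on exact reachability in general monotone problems, or on the number of steps that it requires.

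We prove exact reachability for any number of players and variables, without genericity assumptions. We also determine the number of steps up to a logarithm. Let $\ell^*(N,\kappa)$ be the supremum of $\ell(x,x^*)$ over all starting points and all strongly monotone $N$-player problems with condition number at most $\kappa$, where $x^*$ is the equilibrium. There is an absolute constant $c_0>0$ such that, for $N\ge2$ and $\kappa\ge1$,

$$c_0N\sqrt{\kappa\min(N,\kappa)}\ \le\ \ell^*(N,\kappa)\ \le\ 24N\sqrt{\kappa\min(N,\kappa)}\,\ln(4N\kappa).\tag{1.4}$$

The upper bound involves neither the dimensions $n_v$, nor the starting point, nor a tolerance. Apart from the logarithm, the number of moves per player is of order $\sqrt\kappa$ when there are few players, and rises to order $\kappa$ when $N\ge\kappa$.

Section 2 relates improvement paths to the trust region algorithm. Section 3 proves finite reachability. Sections 4 and 5 prove the two sides of (1.4), and Section 6 mentions some remaining questions.

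## 2 Accepted Steps and Improvement Paths

We recall Algorithm 2.1 of [12] for $X=\Re^n$. At the iterate $x^{(k)}$, put $g_{v,k}=g_v(x^{(k)})$. The algorithm stops if all $g_{v,k}$ vanish. Otherwise each player solves

$$\min\ d^Tg_{v,k}+\tfrac12d^TB_{v,k}d\qquad\text{s. t.}\quad\|d\|\le\frac{\|g_{v,k}\|}{\tau_v+t_{v,k}},\tag{2.1}$$

where $B_{v,k}$ is symmetric. The step is accepted if the ratio of the actual to the predicted reduction of $u_v(\cdot,(x^{(k)})^{-v})$ is positive. The constants $\tau_v,\delta_v,t_{v,1}>0$ are free, and the update of $t_{v,k}$ ensures $0\le t_{v,k+1}\le t_{v,k}+\delta_v$.

**Lemma 2.1.** *Let $X=\Re^n$, and let each $u_v$ be strongly convex in $x_v$. Every finite improvement path that ends at an equilibrium is the complete sequence of iterates of this algorithm, for some constants $\tau_v,\delta_v,t_{v,1}$ and some positive definite matrices $B_{v,k}$.*

**Proof.** Consider player $v$ at the $k$-th move. If $g_{v,k}=0$, then $v$ is not the mover, and (2.1) gives $d=0$. If $v$ is the mover, let $d$ be its move. Otherwise let $d=-\alpha g_{v,k}$, with $\alpha>0$ so large that $u_v$ increases. In the last two cases $d^Tg_{v,k}<0$, so the BFGS formula

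$$B_{v,k}=I-\frac{dd^T}{d^Td}-\frac{g_{v,k}g_{v,k}^T}{d^Tg_{v,k}}$$

gives a positive definite matrix with $B_{v,k}d=-g_{v,k}$. For sufficiently small $\tau_v,\delta_v,t_{v,1}$, these finitely many vectors $d$ are feasible in (2.1), and hence solve it. Only the mover's step is accepted. At the end of the path $g=0$, and the algorithm stops. □

Freedom in the choice of $B_{v,k}$ is needed. For $\kappa>1$, consider

$$u_1=u_2=x_1^2+x_2^2+\tfrac12(\kappa-1)(x_1-x_2)^2,\tag{2.2}$$

which has equilibrium $0$ and condition number $\kappa$. With exact second derivatives in (2.1), each new $x_v$ lies between the old one and the best reply $\frac{\kappa-1}{\kappa+1}x^{-v}$. Starting from $(1,1)$, both components of $x^{(k)}$ are therefore at least $(\frac{\kappa-1}{\kappa+1})^{k-1}$, whatever the trust region bounds are. A finite path must overshoot the best replies, as successive over-relaxation does.

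## 3 Finite Termination Properties

First we isolate the players who are able to move.

**Lemma 3.1.** *For each $x^0\in X$ there are a set $V$ of players and a nonempty subset $K$ of $X^V=\{x\in X\mid x_v=x_v^0,\ v\notin V\}$ with the following properties.*

*(a) $K$ is relatively open in $X^V$, and its points are reachable from $x^0$.*

*(b) Every improvement from a point of $K$ is made by a player in $V$ and ends in $K$.*

*(c) If $x^0$ is not an equilibrium, then some point of $K$ is not an equilibrium.*

**Proof.** Associate with each finite improvement path from $x^0$ the set of players who move in it. Let $V$ be a maximal such set, and let $K$ consist of the end points of the paths with this set. Maximality gives (b).

If the destination of each player's last move is perturbed slightly within $X_v$, the finitely many inequalities (1.2) remain true. This gives (a).

In case (c), $V$ is nonempty. Take a path with set $V$, and stop its last move early, where the mover's utility is strictly between its values at the two ends of that move. The resulting point is in $K$ and admits an improvement. □

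The next lemma is the main step. It shows that improvements cannot remain confined to the positive orthant.

**Lemma 3.2.** *Consider a problem on $[0,1]^N$ with scalar variables $z_v$ and utility functions $f_v$. Suppose that $f_v$ and $\partial_vf_v$ are continuous and that*

$$\sum_vz_v\,\partial_vf_v(z)\ge0,\qquad\forall\,z\in[0,1]^N.\tag{3.1}$$

*If $z^0$ is not an equilibrium, then a point with a zero component is reachable from $z^0$.*

**Proof.** Assume the contrary, and take $V$ and $K$ from Lemma 3.1. At a point of $K$, a player $v\notin V$ has $z_v>0$ and cannot improve, so $\partial_vf_v\le0$. Hence

$$\sum_{v\in V}z_v\,\partial_vf_v(z)\ge0,\qquad\forall\,z\in K.\tag{3.2}$$

Fix $v\in V$ and $z^{-v}$ such that $S=\{s\mid(s,z^{-v})\in K\}$ is nonempty. Put $f(s)=f_v(s,z^{-v})$ and $c=\sup_Sf$. By (b),

$$\{f<c\}\subset S\subset\{f\le c\}.$$

Since $0\notin S$, the Lipschitz function $D=\max(c-f,0)$ satisfies $D(0)=0$. Also $f'=0$ almost everywhere on $\{f=c\}$. Thus, almost everywhere, $D'=-f'$ on $S$ and $D'=0$ outside $S$. Integration by parts gives

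$$\int_S(1-s)f'(s)\,ds=-\int_0^1D(s)\,ds\le0.\tag{3.3}$$

By (a)–(c) and continuity, there is a $v\in V$ for which (3.3) is strict for all $z^{-v}$ in a nonempty relatively open set.

For $0<\epsilon\le1$, integrate with respect to the variables in $V$ to define

$$\Phi(\epsilon)=\sum_{v\in V}\int_K(z_v+\epsilon)\,\partial_vf_v(z)\prod_{w\in V}\frac{1-z_w}{z_w+\epsilon}\,dz.$$

In the $v$-th term the factor $z_v+\epsilon$ cancels. Integrating that term first in $z_v$ and using (3.3), we obtain $\Phi(\epsilon)\le\Phi(1)<0$. On the other hand, (3.2) and the boundedness of $\partial_vf_v$ give

$$\Phi(\epsilon)\ge-C\epsilon\,[\ln(1+1/\epsilon)]^{|V|}$$

with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ yields a contradiction. □

**Theorem 3.1.** *Suppose that $x^*\in X$ and symmetric positive definite matrices $G_v$ satisfy*

$$\sum_vg_v(x)^TG_v(x_v-x_v^*)>0,\qquad\forall\,x\in X,\ x\ne x^*.\tag{3.4}$$

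*For each $v$, suppose that $G_v$ is a multiple of $I$ or that $X_v=\Re^{n_v}$. Then $x^*$ is an equilibrium, and it is reachable from every point of $X$.*

**Proof.** After a common scaling, all eigenvalues of the $G_v$ are at least one. Let $x\ne x^*$ and $A=\{v\mid x_v\ne x_v^*\}$. Keep the players outside $A$ fixed, and restrict each $v\in A$ to the curve

$$x_v(z_v)=x_v^*+z_v^{G_v}(x_v-x_v^*),\qquad0\le z_v\le1,$$

where the power is defined by the spectral decomposition of $G_v$. This curve lies in $X_v$, is continuously differentiable, and satisfies $z_vx_v'(z_v)=G_v(x_v(z_v)-x_v^*)$.

By (3.4), the restricted problem satisfies (3.1), strictly for $z\ne0$. The case $|A|=1$ shows that $x^*$ is an equilibrium. In general, strictness shows that $(1,\dots,1)$ is not an equilibrium of the restricted problem. Lemma 3.2 then leads to a point with a smaller set $A$. At most $N$ repetitions give $x^*$. □

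For $G_v=I$, condition (3.4) is global variational stability [7]. It holds in every strictly monotone problem that has an equilibrium $x^*$, because $g(x^*)^T(x-x^*)\ge0$ on $X$. The matrices $G_v$ allow us to treat the weighted condition of [12, Theorem 3.1] as well.

**Corollary 3.1.** *Let $X=\Re^n$. Suppose either that the problem is strongly monotone, or that $g$ is continuously differentiable and $\mathrm{Diag}(G_1,\dots,G_N)g'(x)$ is uniformly positive definite on $\Re^n$ for some symmetric positive definite $G_v$. Then, for every starting point, there are constants and positive definite model matrices with which Yuan's algorithm stops at the equilibrium after finitely many iterations.*

**Proof.** In the first case put $G_v=I$. In both cases the map $(G_1g_1,\dots,G_Ng_N)$ is continuous and strongly monotone, so it has a zero $x^*$, and (3.4) holds. Each $u_v$ is strongly convex in $x_v$. In the second case, this follows by testing the $v$-th diagonal block on the eigenvectors of $\partial^2u_v/\partial x_v^2$. Now apply Theorem 3.1 and Lemma 2.1. □

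Strictness is needed only within each player's own variables.

**Theorem 3.2.** *If $X$ is compact, the problem is monotone, and each $u_v$ is strictly convex in $x_v$, then an equilibrium is reachable from every $x^0\in X$.*

**Proof.** Take $V$ and $K$ from Lemma 3.1. The problem restricted to $X^V$ has compact convex strategy sets and continuous utility functions that are convex in the player's own variables. It therefore has an equilibrium $x^*$ [9, Theorem 1]. Monotonicity gives

$$\sum_vg_v(x)^T(x_v-x_v^*)\ge0,\qquad\forall\,x\in X^V.\tag{3.5}$$

Choose $x\in K$ for which $A=\{v\mid x_v\ne x_v^*\}$ has the fewest elements, and suppose that $A\neq\emptyset$. If all terms of (3.5) vanish, move one $x_v$, $v\in A$, slightly towards $x_v^*$. The point stays in $K$ by (a), and its $v$-th term becomes negative by strict convexity. We may thus assume that some term is nonzero, and then (3.5) shows that some term is positive.

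Lemma 3.2 now applies to the players in $A$, restricted to the segments $[x_v^*,x_v]$. Together with (b), it gives a point of $K$ with a smaller set $A$, which is a contradiction.

Hence $x^*\in K$. The players in $V$ cannot improve at $x^*$ by its definition, and the others cannot by (b). □

Strict convexity cannot be replaced by convexity. The monotone problem $u_1=x_1x_2=-u_2$ on $[-1,1]^2$ has the unique equilibrium $0$. No improvement ends there, since both utility functions vanish on the axes.

## 4 An Upper Bound on the Number of Steps

We now replace the integrals of Lemma 3.2 by sums, and weight each point exponentially by its distance $\ell$ from the start. This is related to the familiar way of bounding the diameter of a graph through volume growth; see, for example, [1].

**Assumption 4.1.** *There are $x^*\in X$ and $L\ge\mu>0$ such that, for all $x\in X$, all $v$ and all $y_v\in X_v$,*

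$$g(x)^T(x-x^*)\ge\mu\|x-x^*\|^2,\tag{4.1}$$

$$(g_v(y_v,x^{-v})-g_v(x))^T(y_v-x_v)\le L\|y_v-x_v\|^2.\tag{4.2}$$

Strongly monotone Lipschitz problems satisfy this assumption. It requires neither convexity nor a Lipschitz bound on the dependence of $g_v$ on $x^{-v}$. We put

$$\kappa=\frac L\mu,\qquad M=\min(N,\kappa),\qquad\lambda=\frac1{4\sqrt{\kappa M}},\qquad h=\frac1{2\kappa},\qquad m=\lceil5\kappa^2\rceil.$$

These choices imply

$$e^{2\lambda}\le2,\qquad(1-h)^m\le e^{-5\kappa/2}\le\frac1{8\kappa^2},\qquad\lambda\min(1,4N\lambda)\le\frac1{4\kappa}.\tag{4.3}$$

The following estimate takes the place of (3.3).

**Lemma 4.1.** *Let $r>0$, $R\ge0$, and let $f(s)-\frac L2s^2$ be concave on $[0,r]$. For $j\ge0$ put*

$$s_j=r(1-h)^j,\qquad y_j=f(s_j),\qquad a_j=y_j-y_{j+1},\qquad\rho_j=s_j^2+R^2.$$

*Let $\mathcal I$ be a set of indices with $y_j\le f(0)$ for $j\in\mathcal I$. Let $\pi_j\ge0$ be summable, with*

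$$\pi_i\ge e^{-2\lambda}\pi_j\quad\text{whenever } j<i<j+m\text{ and }y_i<y_j.\tag{4.4}$$

*Then*

$$\frac1{Lh}\sum_{j\in\mathcal I}\frac{\pi_ja_j}{\rho_j}\le\sum_{j\in\mathcal I}\pi_j\left[\frac{s_j^2}{8\kappa\rho_j}+\lambda\min\Big(\frac{s_j^2}{\rho_j},4\lambda\Big)\right]+m\sum_{i\notin\mathcal I}\pi_i.\tag{4.5}$$

**Proof.** For $j\in\mathcal I$ and $0\le\theta\le1$, concavity and $f(0)\ge y_j$ give

$$f(\theta s_j)\ge y_j-\tfrac L2\theta(1-\theta)s_j^2.$$

Taking $\theta=1-h$ and $\theta=(1-h)^m$, we obtain

$$a_j\le\tfrac12Lhs_j^2,\qquad y_j-y_{j+m}\le\frac{Lh}{8\kappa}s_j^2.\tag{4.6}$$

In particular the positive terms on the left of (4.5) are summable, which justifies the rearrangements below.

We match each downward crossing of a level with the next upward crossing of that level. For $j\in\mathcal I$ and $j<i<j+m$, define the interval

$$E_{ji}=\{y\mid\max(y_{j+1},\dots,y_i)\le y<\min(y_j,y_{i+1})\},$$

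and let $|E_{ji}|$ be its length. For fixed $j$, these intervals are disjoint subsets of $[y_{j+1},y_j)$, and they cover it except for a subset of $[y_{j+m},y_j)$. For fixed $i$, they are disjoint subsets of $[y_i,y_{i+1})$. With $\omega_j=\pi_j/\rho_j$, it follows that

$$\sum_{j\in\mathcal I}\omega_ja_j\le\frac{Lh}{8\kappa}\sum_{j\in\mathcal I}\omega_js_j^2+\sum_{j\in\mathcal I,\,i\notin\mathcal I}|E_{ji}|\omega_j+\sum_{j,i\in\mathcal I}|E_{ji}|(\omega_j-\omega_i).\tag{4.7}$$

Only nonempty intervals matter, and for these $y_i<y_j$ and $y_{j+1}<y_{i+1}$.

By (4.6) and (4.4), we have $|E_{ji}|\omega_j\le\frac12Lh\pi_j\le Lh\pi_i$. Each $i$ occurs with fewer than $m$ indices $j$. So the second sum on the right of (4.7) is at most $mLh\sum_{i\notin\mathcal I}\pi_i$.

For the third sum, (4.4) and $\rho_i=\rho_j-(s_j^2-s_i^2)$ give

$$\omega_i\ge\omega_j\exp\big(-2\lambda+(s_j^2-s_i^2)/\rho_j\big).$$

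Thus $\omega_j-\omega_i\le2\lambda\omega_j$, and a term can be positive only if $s_j^2-s_i^2<2\lambda\rho_j$.

Suppose that $j$ has a positive term. Compare the slopes of the concave function $f-\frac L2s^2$ on $[s_{i+1},s_{j+1}]$ and $[s_{j+1},s_j]$. Since $y_{j+1}<y_{i+1}$, we find

$$\frac{a_j}{hs_j}\le\frac L2(s_j-s_{i+1})\le L(s_j-s_i).$$

Hence $a_j\le Lh(s_j^2-s_i^2)\le2\lambda Lh\rho_j$. The lengths $|E_{ji}|$ add up to at most $a_j$. So, for every $j$, the terms of the third sum add up to at most

$$2\lambda\omega_j\min\big(\tfrac12Lhs_j^2,\ 2\lambda Lh\rho_j\big)=Lh\lambda\pi_j\min(s_j^2/\rho_j,4\lambda).$$

This proves (4.5). □

**Theorem 4.1.** *Under Assumption 4.1, every $x^0\in X$ satisfies*

$$\ell(x^0,x^*)\le24N\sqrt{\kappa\min(N,\kappa)}\,\ln(4N\kappa).$$

**Proof.** Players with $x_v^0=x_v^*$ can be kept fixed and omitted, so assume that all $r_v=\|x_v^0-x_v^*\|$ are positive. For $z_v\in[0,r_v]$ put

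$$x_v(z_v)=x_v^*+z_v(x_v^0-x_v^*)/r_v,\qquad f_v(z)=u_v(x(z)).$$

By (4.2), $f_v-\frac L2z_v^2$ is concave in $z_v$. Therefore

$$\alpha_v(z):=f_v(z)-f_v((1-h)z_v,z^{-v})\ge hz_v\partial_vf_v(z)-\tfrac12Lh^2z_v^2,$$

and (4.1) gives

$$\sum_v\alpha_v(z)\ge\tfrac34\mu h\|z\|^2.\tag{4.8}$$

Define $\psi(z)=\exp(-\lambda\ell(x^0,x(z)))$, which is zero at unreachable points. An improvement from $z$ to $z'$ implies

$$\psi(z')\ge e^{-\lambda}\psi(z).\tag{4.9}$$

Let $p=e^{-\lambda/m}$. For a set $A$ of players, let $\Gamma_A$ consist of the points with $z_v=0$ for $v\notin A$ and $z_v=r_v(1-h)^{j_v}$ for $v\in A$, where the $j_v$ are nonnegative integers. On $\Gamma_A$ put

$$\pi(z)=\psi(z)\prod_{v\in A}(1-p)p^{j_v},\qquad Z_A=\sum_{z\in\Gamma_A}\pi(z)\le1.$$

We claim that, for $A\ne\emptyset$,

$$Z_A\le4N\kappa m\sum_{v\in A}Z_{A\setminus\{v\}}.\tag{4.10}$$

Call $z\in\Gamma_A$ an *exit* if some $v\in A$ improves by moving to $z_v=0$. Write $Z_A=Z'+Z''$, where $Z''$ is the sum over the exits. Since $\sum_j(1-p)p^j=1$, inequality (4.9) gives

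$$Z''\le e^\lambda\sum_{v\in A}Z_{A\setminus\{v\}}.\tag{4.11}$$

For each $v\in A$, apply Lemma 4.1 on each line of $\Gamma_A$ in direction $v$. Take $R=\|z^{-v}\|$, and let $\mathcal I$ index the points that are not exits. Condition (4.4) follows from (4.9) and $p^m=e^{-\lambda}$. Sum (4.5) over all these lines and directions. Using (4.8), $\sum_vz_v^2/\|z\|^2=1$ and (4.3), we obtain

$$\frac3{4\kappa}Z'\le\Big[\frac1{8\kappa}+\lambda\min(1,4N\lambda)\Big]Z'+NmZ''\le\frac3{8\kappa}Z'+NmZ''.$$

Thus $Z_A\le(1+\frac83N\kappa m)Z''$. Together with (4.11), $m\ge5$ and $\lambda\le\frac14$, this proves (4.10).

The starting point alone contributes $(1-p)^N$ to $Z_{\{1,\dots,N\}}$, and $Z_\emptyset=\psi(0)$. Applying (4.10) $N$ times gives

$$(1-p)^N\le(4N^2\kappa m)^N\exp(-\lambda\ell(x^0,x^*)).$$

Finally, $1-p\ge\lambda/(2m)\ge1/(8\kappa m)$ and $m\le6\kappa^2$. Hence

$$\lambda\,\ell(x^0,x^*)\le N\ln(1152N^2\kappa^6)\le6N\ln(4N\kappa),$$

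which is the required bound. □

## 5 A Lower Bound on the Number of Steps

We construct a problem in which, for a long time, every improvement reduces one common function $P$. The level sets of $P$ force the players to stay close together while they approach the equilibrium.

Let $\mathbf1=(1,\dots,1)^T\in\Re^N$, and assume for the construction that

$$N\ge200,\qquad0<\epsilon\le\tfrac1{20},\qquad0<\gamma\le\tfrac18,\qquad a=2-\epsilon.$$

The letter $C$ denotes absolute constants, which may change from line to line. For $x\in\Re^N$ put

$$\bar x=\mathbf1^Tx/N,\qquad\tilde x=x-\bar x\mathbf1,\qquad q(x)=\|\tilde x\|^2+\gamma N\bar x^2.$$

Then $\gamma\|x\|^2\le q(x)\le\|x\|^2$. For $\bar x>0$ define

$$\nu(x)=\frac{\|x\|^2}{N\bar x^2},\qquad P(x)=\frac{q(x)}{\bar x^a}=N\bar x^\epsilon(\nu(x)-1+\gamma),\tag{5.1}$$

$$\chi(x)=\bar x^a\nabla P(x)=2(\tilde x+\gamma\bar x\mathbf1)-\frac{a\,q(x)}{N\bar x}\mathbf1.$$

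Fix a smooth function $\beta$ that equals one on $[0,4]$ and has support in $(-1,5)$. Put

$$\varphi(s)=N\beta(s)\left[\Big(\frac{N-s}{N-1}\Big)^a-1\right],\qquad H_v(x)=\Big(1+\frac{\varphi(x_v/\bar x)}N\Big)\chi_v(x),$$

with $\varphi=0$ outside $(-1,5)$. We have $\varphi(1)=0$ and $|\varphi|,|\varphi'|\le C$.

To extend $H$ to the whole space, fix a smooth function $\theta$ that is zero on $(-\infty,\frac14]$ and one on $[\frac13,\infty)$. Let $b(x)=\|x\|-2\sqrt N\bar x$, and define $g(0)=0$ and

$$g(x)=\theta\Big(\frac{\sqrt N\bar x}{\|x\|}\Big)H(x)+C_2\nabla\big[\max(b(x),0)^2\big],\qquad u_v(x)=\int_0^{x_v}g_v(s,x^{-v})\,ds.\tag{5.2}$$

The first term of $g$ is taken to be zero when $\bar x\le0$.

**Lemma 5.1.** *There are absolute constants $C_1,C_2,L_0$ such that, if $\epsilon\ge C_1/N$, then $g$ has Lipschitz constant $L_0$ and is strongly monotone on $\Re^N$ with $\mu=\epsilon\gamma/8$.*

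**Proof.** First consider $H$ in the cone $0<\|x\|\le4\sqrt N\bar x$. Both $H$ and $\chi$ are positively homogeneous of degree one, so we may take $\bar x=1$. Then $q=q(x)\le16N$ and $\|\chi\|\le10\sqrt q$.

Write a direction as $d=\eta x+\zeta$, where $\eta=\bar d$ and $\bar\zeta=0$, and put $R=|\eta|\sqrt q+\|\zeta\|$. Since $|\eta|\,\|x\|\le4\|d\|$, we have

$$\sqrt\gamma\,\|d\|\le R\le9\|d\|.$$

Differentiation gives

$$\chi'd=\eta\chi+2\zeta-\frac{2a\,\tilde x^T\zeta}N\mathbf1,$$

so $\|\chi'd\|\le18R$. Using $x^T\chi=\epsilon q$ and $\|\tilde x\|^2\le q$, we also obtain

$$d^T\chi'd=\epsilon\eta^2q+2\epsilon\eta\,\tilde x^T\zeta+2\|\zeta\|^2\ge\tfrac\epsilon2\big(\eta^2q+\|\zeta\|^2\big)\ge\tfrac\epsilon4R^2.\tag{5.3}$$

Next,

$$N(H'd-\chi'd)_v=\varphi'(x_v)\zeta_v\chi_v+\varphi(x_v)(\chi'd)_v.$$

This vanishes unless $|x_v|\le5$. For such $v$ we have $|d_v|\le5|\eta|+|\zeta_v|$, $|\chi_v|\le C$ and $|\varphi(x_v)|\le C\min(|\tilde x_v|,1)$. The Cauchy-Schwarz inequality therefore gives $\|H'd\|\le CR$ and

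$$N|d^T(H'-\chi')d|\le C|\eta|\big(\|\zeta\|\|\chi\|+\|\tilde x\|\|\chi'd\|\big)+C\|\zeta\|\big(\|\zeta\|+\|\chi'd\|\big)\le CR^2.$$

If $C_1$ is large enough, this estimate and (5.3) show that, throughout the cone,

$$d^TH'd\ge\tfrac18\epsilon\gamma\|d\|^2,\qquad\|H'\|\le C,\qquad\|H(x)\|\le C\|x\|.\tag{5.4}$$

The cutoff factor in (5.2) has gradient of norm at most $C/\|x\|$. Hence the first term of $g$ has derivative bounded by $C$ at every $x\ne0$.

The function $\max(b,0)^2$ is convex and continuously differentiable. Where $b>0$, its Hessian is

$$2\nabla b\nabla b^T+\frac{2b}{\|x\|}\Big(I-\frac{xx^T}{\|x\|^2}\Big).\tag{5.5}$$

This has norm at most $24$, because $\|\nabla b\|\le3$ and $b\le3\|x\|$.

Suppose that $\sqrt N\bar x\le\|x\|/3$, so that $x^T\nabla b=b\ge\|x\|/3$. If $d=\alpha x/\|x\|+d^\perp$ with $d^\perp$ orthogonal to $x$, then $|\alpha|\le3|d^T\nabla b|+9\|d^\perp\|$. So the least eigenvalue of (5.5) is bounded below by a positive absolute constant. A large enough $C_2$ then gives $d^Tg'd\ge\|d\|^2$ in this region.

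Elsewhere the cutoff factor equals one, and (5.4) applies. Thus $g$ is Lipschitz with an absolute constant $L_0$, and $d^Tg'd\ge\frac18\epsilon\gamma\|d\|^2$ almost everywhere. The lemma follows. □

From now on let $\epsilon\ge C_1/N$ and $X=[0,1]^N$. The problem (5.2) has the unique equilibrium $0$.

**Lemma 5.2.** *Let $x\in X$ satisfy $\bar x>0$ and $\nu(x)\le1+\gamma$. Every improvement from $x$ to $y$ satisfies $\bar y\ge0.9\bar x$ and $P(y)<P(x)$.*

**Proof.** Let $v$ be the mover, and consider $y(s)=(s,x^{-v})$ for all $s\ge0$. Since $\|\tilde x\|\le\sqrt{\gamma N}\bar x$, we have $x_v\le(1+\sqrt N)\bar x\le N\bar x/10$. Hence $\bar y(s)\ge0.9\bar x$.

The ratio $s/\bar y(s)$ increases with $s$. Let $s_1$ be the point where it equals $4$. On $[0,s_1]$,

$$\nu(y(s))\le\frac{1+\gamma}{0.81}+\frac{16}N\le2.$$

So $g=H$ there, and

$$g_v(y(s))=\Big(\frac{N\bar y(s)-s}{N-1}\Big)^a\,\partial_vP(y(s)).$$

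The first factor is positive and does not depend on $s$. Thus $u_v$ is an increasing affine function of $P$ on $[0,s_1]$.

Put $\nu_1=\nu(y(s_1))\le2$. Then

$$\nu(y(0))=\frac{\nu_1-16/N}{(1-4/N)^2}\le\frac{\nu_1-16/N}{1-8/N}\le\nu_1.$$

By (5.1), $P(y(0))\le P(y(s_1))$, and hence $u_v(y(0))\le u_v(y(s_1))$. By Lemma 5.1, $u_v$ is strictly convex in $s$. So its maximum over $[0,s_1]$ is attained at $s_1$, and it is strictly increasing on $[s_1,\infty)$.

The function $P$ has the same two properties. The first follows from the affine relation. For the second, the derivative of $\nu(y(s))$ has the sign of

$$s\sum_{w\ne v}x_w-\sum_{w\ne v}x_w^2=N\bar y(s)^2\Big(\frac s{\bar y(s)}-\nu(y(s))\Big).$$

This is increasing in $s$ and positive at $s_1$. By (5.1), $P$ is strictly increasing on $[s_1,\infty)$.

Consequently $u_v$ and $P$ order the points $y(s)$, $s\ge0$, in the same way. □

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. For all $N\ge2$ and $\kappa\ge1$, some strongly monotone problem on $[0,1]^N$, with condition number at most $\kappa$ and equilibrium $0$, satisfies*

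$$\ell(\mathbf1,0)\ge c_0N\sqrt{\kappa\min(N,\kappa)}.$$

**Proof.** Let $M=\min(N,\kappa)$ and $C_3=\max(C_1,64L_0,10)$.

First suppose that $M<20C_3$. Take $\lfloor N/2\rfloor$ independent copies of (2.2), and give a remaining player the utility function $x_v^2$. In each copy the common utility never exceeds its initial value $2$, so $|x_1-x_2|\le2/\sqrt\kappa$ along any path. A move therefore changes a variable by at most $4/\sqrt\kappa$, and each copy needs at least $\sqrt\kappa/2$ moves. This gives $\ell(\mathbf1,0)\ge N\sqrt\kappa/6$, which suffices because $M$ is bounded.

Now suppose that $M\ge20C_3$. Use (5.2) with

$$\epsilon=C_3/M,\qquad\gamma=M/(8\kappa).$$

All the restrictions on the parameters hold, and the condition number is at most $8L_0/(\epsilon\gamma)\le\kappa$.

Consider an improvement path $x^0=\mathbf1,x^1,\dots$ that ends at $0$. Let $x^{T+1}$ be its first point with mean less than $2^{-1/\epsilon}$. We have $P(x^0)=\gamma N$. By (5.1), the inequalities $P(x)\le\gamma N$ and $\bar x\ge2^{-1/\epsilon}$ imply $\nu(x)\le1+\gamma$. Lemma 5.2 and induction therefore give

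$$\|\tilde x^k\|\le\sqrt{\gamma N}\,\bar x^k\quad(0\le k\le T).\tag{5.6}$$

The same lemma shows that the mean of $x^T$ is at most $2^{1-1/\epsilon}$.

Let $x$ and $y$ be two of the points $x^0,\dots,x^T$ that are at most $N/2$ moves apart. They share at least $N/2$ components, so (5.6) gives

$$\sqrt{N/2}\,|\bar x-\bar y|\le\|\tilde x\|+\|\tilde y\|\le\sqrt{\gamma N}(\bar x+\bar y).$$

As $\gamma\le\frac18$, it follows that

$$|\ln(\bar x/\bar y)|\le\ln\frac{1+\sqrt{2\gamma}}{1-\sqrt{2\gamma}}\le4\sqrt\gamma.$$

Dividing the first $T$ moves into blocks of at most $\lfloor N/2\rfloor$ moves, we obtain

$$(1/\epsilon-1)\ln2\le4\sqrt\gamma\,(3T/N+1).$$

Since $\epsilon\le\frac1{20}$ and $\gamma\le\frac18$, this implies

$$T\ge\frac N{24\epsilon\sqrt\gamma}=\frac{\sqrt8}{24C_3}N\sqrt{\kappa M}.$$

The two cases together give the theorem. □

Theorems 4.1 and 5.1 establish (1.4).

## 6 Discussion

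For strongly monotone problems, the acceptance test (1.2) does not prevent exact termination. It does impose a cost: every Gauss-Seidel method that retains the test needs, in the worst case, at least $c_0N\sqrt{\kappa\min(N,\kappa)}$ accepted steps to reach the equilibrium, even if it knows the whole problem in advance.

Three questions remain. We do not know whether the logarithm in (1.4) can be removed. The lower bound concerns moves by one player at a time, so Jacobi iterations with several simultaneous accepted steps may do better. Finally, our paths are defined using $x^*$, and the matrices in Lemma 2.1 are chosen to follow them. It would be useful to know how closely such paths can be followed when only function and derivative values are available.
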